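# Slow purification under drives without long repetitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Altman and Garratt studied $N$ qubits acted on alternately by a non-unitary field and a Haar random unitary. They found that the entropy of a maximally mixed initial state decays logarithmically until an exponentially long time $t_*$ if one unitary is reused, and until $t_*^2$ if every step has a new one. We ask which feature of the drive matters. We apply independent Haar unitaries in the order given by an arbitrary word of length $t$, in which no block is repeated more than $K$ times in a row. For a fixed nonzero field, we prove that the second Rényi entropy is $\ln(t_*^2/t)+o(1)$ with high probability whenever $Kt\le t_*^2e^{-C\sqrt N}$. Two unitaries in Fibonacci or Thue–Morse order therefore postpone purification to at least $t_*^{2-o(1)}$, although the Haar averages used in the replica method blow up exponentially earlier. The order of the drive reappears in the fluctuations. For $K\le e^{\sqrt N}$ and $\sqrt N\ll\ln(t_*^2/t)\ll N$, the entropy is asymptotically Gaussian with variance $V\,(t/t_*^2)^2$, where $V$ is an explicit sum over the factors of the word. Asymptotically, $V=2/3$ for independent steps and $V\ge 11/12$ for every Sturmian word.

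## I. Introduction

Non-unitary evolution gradually erases the differences between initial states. When it is interleaved with scrambling, this can take a time exponential in the system size. The loss of memory is measured by the purification of a maximally mixed state.

Wang, Altman and Garratt [1] showed that this process depends strongly on time-translation invariance. Their replica calculation gives the same logarithmic decay of the entropy in two models. With a new Haar unitary at each step, it holds for $t\ll t_*^2$. With one repeated unitary, it holds only for $t\ll t_*$, and purification follows soon afterwards.

The two models differ in several ways at once. The second uses far less randomness, is correlated over arbitrarily long times, and is exactly periodic. Which of these shortens the memory? Two fixed unitaries applied in Fibonacci order provide a test, since this drive has the first two properties but not the third.

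In this work we treat every ordering of the unitaries. Let $K$ be the largest number of consecutive repetitions of a block in the drive. For a fixed nonzero field, Theorem 1 proves the logarithmic law whenever $Kt\le t_*^2e^{-C\sqrt N}$. The cases $K=1$ and $K=t$ give the two windows of Ref. [1], up to subexponential factors. For the Fibonacci drive $K$ is bounded, and the law holds until the entropy has fallen to order $\sqrt N$. An exponential speed-up of purification thus requires exponentially many exact repetitions in a row.

Quasiperiodic order nevertheless leaves a mark. For $K\le e^{\sqrt N}$, and at times when the entropy is much larger than $\sqrt N$ but subextensive, Theorem 2 gives its sample-to-sample distribution. At equal mean entropy, the variance for the Fibonacci drive is asymptotically at least $11/8$ times that for independent steps.

There are two obstacles to a proof. First, the Weingarten expansion contains all rearrangements of the drive that reproduce it, and these must be counted at every order. We do this by locating their cut points one length scale at a time. Second, rare unitaries dominate the averages long before $t_*^2$. We remove the paths responsible, and show separately that their sum is small with high probability. This follows the spirit of the removal of tangles in the work of Friedman and Bordenave [2].

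Our work builds on the theory of slow purification in monitored systems [3–6]. For independent steps, De Luca, Liu, Nahum and Zhou [6] derived the logarithmic law and its universal corrections from a gas of domain walls. Dubach and Peled [7] treated words of fixed length in Ginibre matrices. They showed that the limiting singular values depend only on the length, while fluctuations depend on the word. For growing powers of one $D\times D$ Ginibre matrix, Seleznova and Dörnemann [8] analyze the Frobenius norm, whose mean departs from the fixed-length answer at $t\sim\sqrt D$. Fibonacci drives have been studied in unitary dynamics [9], and in Gaussian circuits and monitored Ising chains [10, 11]. We know of no earlier result on the singular values of deterministic aperiodic products of finitely many such matrices at lengths beyond $t_*$.

Section II defines the models. Section III proves the purification law, and Sec. IV treats the fluctuations. Section V describes what remains open. Three lemmas are proved in the appendices.

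## II. Models and time scales

Let $D=2^N$ and $\zeta\propto\bigotimes_j e^{hZ_j}$. When $h\neq0$ is independent of $N$, we call this the *qubit model*. Theorem 1 holds more generally, for any nonzero diagonal $D\times D$ matrix $\zeta\ge0$. We normalize $\operatorname{Tr}\zeta^2=D$ and set

$$q_i=\frac{\zeta_i^2}{D},\qquad p=\sum_iq_i^2=\frac1D+\frac1{t_*^2}.\tag{1}$$

The last equality is the definition of $t_*$ in Ref. [1]. We always have $q_i\le\sqrt p$ and $p\ge1/D$. In the qubit model,

$$p=(1+\operatorname{sech}4h)^{-N},\qquad q_{\max}=(1+e^{-4|h|})^{-N},$$

so that $1/(Dp)$, $p/q_{\max}$ and $q_{\max}/\sqrt p$ are all exponentially small in $N$.

Assign an independent Haar unitary $U_l$ to each letter $l$ of an alphabet. Angular brackets denote averages over these unitaries. A deterministic word $w=w_1\cdots w_t$ defines

$$T_w=\zeta U_{w_t}\cdots\zeta U_{w_1},\qquad \Psi_w=\frac{T_wT_w^\dagger}{\operatorname{Tr}T_wT_w^\dagger},\qquad S_2=-\ln\operatorname{Tr}\Psi_w^2 .$$

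The two models of Ref. [1] are the words with all letters equal and with all letters distinct.

A *factor* of $w$ is a string of consecutive letters. The *index* $K$ of $w$ is the largest ratio $\ell/d$ such that some factor of length $\ell$ has period $d$. Thus $1\le K\le t$. Our two parameters are

$$x=tp,\qquad \eta=Kx.\tag{2}$$

In the qubit model $x=t/t_*^2$, up to an exponentially small relative error.

The Thue–Morse word has $K\le2$ [12]. The quasiperiodic drives that we consider are the *Sturmian* words

$$w_s=\lfloor(s+1)\alpha+\theta\rfloor-\lfloor s\alpha+\theta\rfloor,$$

with $\alpha\in(0,1)$ irrational. A Sturmian factor of length $\ell$ and period $d$ satisfies

$$\frac{\ell}{d}\le3+\max_{d'\le d,\;k'\in\mathbb Z}\ \frac1{d'^2\,|\alpha-k'/d'|}.\tag{3}$$

To see this, let each period contain $k$ ones, write $k/d=k'/d'$ in lowest terms, and put $\varepsilon=d\alpha-k$. Along the factor, the fractional parts $y_s$ of $s\alpha+\theta$ obey $y_{s+d}=y_s+\varepsilon$ without wrapping around. The first $d'$ of them leave gaps of at most $1/d'+|\varepsilon|$ on the circle. Hence $(\lfloor\ell/d\rfloor-1)|\varepsilon|\le1/d'+|\varepsilon|$, which gives (3).

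It follows that $K$ is bounded for the Fibonacci word, and is $O(\ln^2t)$ for almost every $\alpha$. If $\alpha$ has finite irrationality exponent $\mu$, then (3) and $\ell\le t$ give $K\le t^{(\mu-2)/(\mu-1)+o(1)}$.

## III. Slow purification

### A. The purification law

**Theorem 1.** *There is an absolute constant $C$ with the following property. For all sufficiently large $D$, every $\zeta$, and every word with $\eta\le e^{-C\sqrt{\ln D}}$,*

$$\left|\operatorname{Tr}\Psi_w^2-\frac1D-\frac t{t_*^2}\right|\le\eta^{1/10}x\tag{4}$$

*with probability at least $1-\eta^{1/10}$.*

In the qubit model this gives $S_2=\ln(t_*^2/t)+o(1)$ with high probability. The same formula holds for $\langle S_2\rangle$, uniformly in the window, because $0\le S_2\le\ln D$. The bounds of Sec. II give the following ranges of validity. Here $C'$ is a constant and $\epsilon>0$ is arbitrary.

| Drive | The law holds up to |
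|---|---|
| Any word | $t_*e^{-C'\sqrt N}$ |
| Fibonacci, Thue–Morse, almost every Sturmian word | $t_*^2e^{-C'\sqrt N}$ |
| Sturmian, with irrationality exponent $\mu<\infty$ | $t_*^{(2\mu-2)/(2\mu-3)-\epsilon}$ |
| Sturmian, with continued fraction $\alpha=[0;m,1,1,\dots]$ | $t_*^2e^{-C'\sqrt N}/m$ |

In the last row $K=O(m)$, and $m$ may depend on $N$. This is the periodic model with about one step in $m$ replaced by a second fixed unitary. Even a defect density $e^{-o(N)}$ therefore restores the exponent of the fully random model.

### B. Paths and pairings

Put $W=T_wU_{w_1}^\dagger$, which defines the same state as $T_w$. It is a sum over paths $\gamma=(i_1,\dots,i_t)$ of the operators

$$W_\gamma=\prod_{s=1}^t\zeta_{i_s}\prod_{s=2}^t(U_{w_s})_{i_si_{s-1}}\;|i_t\rangle\langle i_1| .$$

The moments of $W$ cannot give Theorem 1 directly. Let $q_1=q_{\max}$. Under $U_l\to\operatorname{diag}(e^{i\theta},1,\dots,1)\,U_l$, the constant path is the only term of $W_{11}$ that acquires the phase $e^{i(t-1)\theta}$. It is therefore orthogonal to the other terms. Since $\langle|U_{11}|^{2m}\rangle\ge m!/(2D)^m$ for $m\le D$, any two-letter word with $t\le D$ has

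$$\langle\operatorname{Tr}WW^\dagger\rangle\ge\big[(t-1)q_{\max}/4e\big]^{t-1}.$$

In the qubit model this blows up at $t$ of order $1/q_{\max}$, exponentially earlier than $t_*^2$.

We therefore discard paths that spend too long on states with large $q_i$. Let $\hat q_i=\lceil Dq_i\rceil/D$, and call $\sum_s\hat q_{i_s}$ the *load* of a path. Let $W_\delta$ be the sum of $W_\gamma$ over paths with load at most

$$\delta=\eta^{1/4}/K .$$

With $\Lambda=\delta/\sqrt p$, the inequality $K\le t$ gives

$$K\sqrt p\le\eta^{1/2},\qquad \Lambda\ge\eta^{-1/4},\qquad t\sqrt p=\eta^{3/4}\Lambda .\tag{5}$$

Also $\hat q_i\le2\sqrt p$ and $\sum_iq_i\hat q_i\le2p$. For small $\eta$ it follows that

$$Z:=\sum_iq_i\,e^{2\hat q_i/\sqrt p}=1+O(\sqrt p),\qquad Z^t\le e^{\Lambda/2}.\tag{6}$$

Define

$$X=D^{-1}\operatorname{Tr}W_\delta W_\delta^\dagger,\qquad Y=D^{-2}\operatorname{Tr}(W_\delta W_\delta^\dagger)^2 .$$

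The product $X^aY^b$ is a sum over $r=a+2b$ forward paths and $r$ backward (complex conjugated) paths. Backward path $j$ starts where forward path $j$ starts, and ends where forward path $\rho(j)$ ends. Here $\rho$ consists of $b$ disjoint transpositions.

We represent these paths by *strands* of $2t$ symbols:

$$\text{forward: }\ [_j\ w_2^-w_2^+\cdots w_t^-w_t^+\ ]_j,\qquad\text{backward: }\ [_j\ w_2^-w_2^+\cdots w_t^-w_t^+\ ]_{\rho(j)} .$$

The symbols $w_s^-$ and $w_s^+$ stand for the column and row indices of $U_{w_s}$. A strand has $2t-1$ gaps between symbols, and the odd-numbered gaps carry $i_1,\dots,i_t$.

A *pairing* $\phi$ is a symbol-preserving bijection from forward positions to backward positions. This is precisely a choice of the two permutations in the Weingarten formula for each letter.

Link the gap to the left of each forward symbol with the gap to the left of its image, and do the same on the right. The gaps then form cycles, each consisting only of odd gaps or only of even gaps. The *size* of a cycle is its number of forward gaps. An odd cycle forces its indices to agree. The even cycles belonging to a letter $l$ are the cycles of the argument $\pi_l$ of its Weingarten function. If $U_l$ occurs $m_l$ times in the forward strands, then

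$$\langle X^aY^b\rangle=\sum_\phi\omega(\phi),\qquad
\omega(\phi)=\prod_lD^{m_l}\,\mathrm{Wg}(\pi_l)\ {\sum_{(i_v)}}'\ \prod_vq_{i_v}^{k_v}.\tag{7}$$

Here $v$ runs over the odd cycles, and $k_v$ is the size of $v$. The prime requires all $2r$ loads to be at most $\delta$.

A cycle of size at least two is *nontrivial*, and its gaps are *cuts*. Equivalently, the gap between forward positions $y$ and $y+1$ is a cut unless $\phi(y+1)=\phi(y)+1$. Let $n$ be the number of forward cuts and $c\le n/2$ the number of nontrivial cycles.

In the next two lemmas, $r$ is fixed, $D$ is large and $\eta\le e^{-\sqrt{\ln D}}$. We write $\Xi=e^{C_r\sqrt{\ln D}}$, where $C_r$ depends only on $r$.

**Lemma 1 (Appendix A).**

*(a) For $n\ge1$, we have $|\omega(\phi)|\le\Xi^n\,p^c\min(\sqrt p,\delta/n)^{n-2c}$.*

*(b) Suppose that $n$ is bounded and that all nontrivial cycles have size two, with $c'$ of them even. Then $\omega(\phi)=p^{c-c'}(-1/D)^{c'}$, up to a relative error $O\big((\ln D)^{O(1)}t^2/D^2+e^{-\Lambda/2}\big)$.*

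*(c) If $\phi$ has a nontrivial even cycle, or a cycle of size at least three, then $|\omega(\phi)|\le\Xi^np^{n/2}\max\big(q_{\max}/\sqrt p,\ 1/(Dp)\big)$.*

**Lemma 2 (Appendix B).** *The number of pairings with given $n\ge1$ and $c$ is at most*

$$\Xi^n\,K^{-b}\,(Kt)^c\max\big(\sqrt{Kt},\,Kn\big)^{n-2c}.\tag{8}$$

For $K=t$, this bound matches the powers $t^4$ and $t^5$ in the first corrections computed in Ref. [1].

### C. Proof of Theorem 1

Combine Lemma 1(a) with Lemma 2 and (5), sum over $c$, and enlarge $C_r$. This gives

$$\sum_{\phi\text{ with }n\text{ cuts}}|\omega(\phi)|\le K^{-b}\big[\,\Xi\min(n\eta^{1/2},\eta^{1/4})\big]^n .\tag{9}$$

Take $a+b\le2$, and choose $C$ so that $\Xi\le\eta^{-1/100}$. We use the first entry of the minimum for $n\le12$ and the second for $n>12$. All terms with $n>2b$ then contribute $O(K^{-b}\eta^{b+1/3})=O(x^b\eta^{1/3})$.

Every forward strand moved by $\rho$ must be cut, because its two brackets go to different backward strands. Hence $n\ge2b$. Equality holds exactly when the two strands of each transposition are cut at one common gap and there are no other cuts. These are the single domain walls of Refs. [1, 6]. By Lemma 1(b), each of the $t$ odd gaps has weight $p$ and each of the $t-1$ even gaps has weight $-1/D$, with relative error $O(\eta)$. Therefore

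$$\langle X^aY^b\rangle=P^b+O(x^b\eta^{1/3}),\qquad P=tp-\frac{t-1}D=\frac1D+\frac t{t_*^2}.\tag{10}$$

Chebyshev's inequality gives $|X-1|\le\eta^{1/9}$ and $|Y-P|\le x\eta^{1/9}$, outside an event of probability $O(\eta^{1/9})$. It remains to restore the discarded paths.

**Lemma 3 (Appendix C).** *Under the hypothesis of Theorem 1, $\|W-W_\delta\|\le D^{-10}$ with probability at least $1-D^{-10}$.*

Suppose that this bound holds and that $1/2\le X\le2$. Then $\|W_\delta\|\le\sqrt{2D}$, and so

$$\operatorname{Tr}\Psi_w^2=Y/X^2+O(D^{-9}).\tag{11}$$

Since $\eta\ge x\ge1/D$, this proves (4). ∎

## IV. Entropy fluctuations

The leading entropy does not depend on the word, but its variance does. Let $\nu(v)$ be the number of occurrences in $w$ of a nonempty factor $v$, and define

$$V(w)=\frac8{t^4}\sum_v|v|^2\,\nu(v)^2,\tag{12}$$

where the sum is over distinct factors.

**Theorem 2.** *In the qubit model, let $N\to\infty$ along any sequence of words with $K\le e^{\sqrt N}$ and $\sqrt N\ll\ln(1/x)\ll N$. Then*

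$$\operatorname{Var}S_2=\big[V(w)+o(1)\big]\,x^2,\tag{13}$$

*and $(S_2-\langle S_2\rangle)/\sqrt{\operatorname{Var}S_2}$ converges in distribution to a standard Gaussian. Every word has $V\ge2/3-o(1)$. Words with distinct letters have $V=2/3+o(1)$, and Sturmian words have $V\ge11/12-o(1)$.*

A word of fair coin tosses has, with high probability, no repeated factor longer than $3\log_2t$. It therefore also has $V=2/3+o(1)$. The excess variance of a Sturmian drive comes from its order, and not from the use of only two unitaries.

We prove the theorem in three steps. Call a quantity *negligible* if it is $O(x^M)$ for every fixed $M$. Under our assumptions, anything exponentially small in $N$ is negligible, while $N$, $K$ and $\Xi$ are all $x^{-o(1)}$.

### A. Cumulants

Call $\phi$ a *Wick pairing* if it has no cut at an even gap. It then pairs whole matrices $U_l$ with matrices $U_l^\dagger$.

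By (9), the terms of (7) with $n>5M$ sum to $O(x^M)$. For bounded $n$, Lemma 2 allows at most $x^{-o(1)}t^{n/2}$ pairings. Those covered by Lemma 1(c) therefore contribute a negligible amount. Wick pairings with a cycle of size at least three are also negligible if given the weight $p^{n-c}$, since this is at most $p^{(n+1)/2}$. Lemma 1(b) applies to all remaining pairings. With $d=n-c$, we obtain for every $M$

$$\langle X^aY^b\rangle=\sum_{\text{Wick }\phi,\ d\le M}p^{\,d}+O(x^M).\tag{14}$$

The terms with a given $d$ sum to at most $x^{d-o(1)}$, because $n\le2d$.

A Wick pairing glues together $f=a+b$ polygons, one for each trace. The number $d$ is additive over connected components. Joint cumulants are therefore given by (14) restricted to connected pairings.

A connected pairing produces a closed oriented surface with $f$ faces, $r(t-1)$ edges and $rt-d$ vertices, the vertices being the odd cycles. If its genus is $g$, Euler's formula gives

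$$d=r+f-2+2g.\tag{15}$$

Since $r-b=f$, every joint cumulant of order $f\ge2$ of $X$ and $Y/x$ is at most $x^{2f-2-o(1)}$ in absolute value. For $f=1$, the genus-zero terms are the trivial pairing for $X$ and the $t$ single domain walls for $Y$. Both means are thus $1+O(x^{2-o(1)})$.

It follows that the $2m$-th moments of $X-1$ and $Y/x-1$ are at most $x^{2m-o(1)}$ for each fixed $m$. Both variables are therefore bounded by $x^{3/4}$ outside an event of negligible probability. By (11) and Lemma 3, outside such an event,

$$S_2+\ln x=Q+O(x^{3/2}),\qquad Q=2(X-1)-(Y/x-1).\tag{16}$$

The error is also $O(x^{3/2})$ in $L^2$, because $S_2+\ln x=O(N)$ always and $Q$ has a bounded fourth moment. Hence $\operatorname{Var}S_2=\operatorname{Var}Q+o(x^2)$. By (15), only genus zero contributes to $\operatorname{Var}Q$ at this accuracy.

### B. Planar pairings

Call a side of a polygon a *through side* if it is paired with a side of the other polygon. We use the standard description of planar pairings [7, Fact 2.9]; see also the half-pairings of Ref. [13]. A connected pairing of two polygons has genus zero exactly when:

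- the through sides are matched in reversed cyclic order;
- each arc between consecutive through sides is paired within itself, without crossings.

Label the corners of each polygon by their times. The boundary of $X$ is then the walk $1\to t\to1$. The boundary of $Y$ makes this trip twice and has four monotone legs.

An arc that is paired within itself returns to its starting time. In a noncrossing pairing, partners therefore traverse the same time step, and their letters agree automatically. Also, the through sides within one leg are contiguous. Deleting the arcs leaves a closed walk with one or two peaks. Let $[s,s']$ be its range, put $\ell=s'-s$, and associate to it the factor $w_{s+1}\cdots w_{s'}$.

An arc that has one peak when closed into a circle has one noncrossing pairing. An arc of cyclic form $U^m U^{\dagger m}U^{m'}U^{\dagger m'}$ has $\min(m,m')+1$, since the number of pairs nested around one corner determines the rest.

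*One peak.* The walk $s\to s'\to s$ arises from $X$ in exactly one way. It arises from $Y$ in three kinds of ways:

- It uses one rising leg and the falling leg after it. There are two choices of legs, and the long deleted arc has $s$ pairings.
- It uses one rising leg and the falling leg before it. There are two choices of legs, and the long deleted arc has $t-s'+1$ pairings.
- It uses three legs. There are four choices of the unused leg, and $\ell-1$ choices of the time at which the walk skips it.

The total is $2t+2\ell-2$. Two such walks can be glued exactly when their factors agree, and the gluing is then unique.

*Two peaks.* This occurs only for $Y$, and each deleted arc has one pairing. The walk is specified by two valleys and two peaks, with both valleys below both peaks. For a given range there are $2\ell^2+O(\ell)$ choices. There are two ways to match the peaks with those of the other polygon, and the other walk must then be a translate of the first. One leg spans the whole range, so the letters match exactly when the two factors agree.

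Writing $\ell=|v|$, the genus-zero contributions are

$$\begin{aligned}
\operatorname{Var}X&:\quad p^2\sum_v\nu(v)^2,\\
\operatorname{Cov}(X,Y)&:\quad p^3\sum_v\nu(v)^2\,(2t+2\ell-2),\\
\operatorname{Var}Y&:\quad p^4\sum_v\nu(v)^2\,\big[(2t+2\ell-2)^2+4\ell^2+O(\ell)\big].
\end{aligned}$$

Here occurrences are counted in $w_2\cdots w_t$. In the variance of $Q$ the terms $2t$ cancel, leaving

$$\operatorname{Var}Q=\frac{p^2}{t^2}\sum_v\nu(v)^2\big[8\ell^2+O(\ell)\big]+o(x^2).$$

Distinct occurrences of $v$ are at least $\ell/K$ apart, so $\nu(v)\le Kt/\ell$. The $O(\ell)$ term, and the effect of restoring $w_1$, therefore change the sum by $O(Kt^3)$. This proves (13).

### C. Dependence on the word

For each $\ell$ we have $\sum_{|v|=\ell}\nu(v)=t-\ell+1$. Hence

$$V\ge8\int_0^1y^2(1-y)\,dy-o(1)=\tfrac23-o(1),$$

with asymptotic equality when all letters are distinct. In particular $\operatorname{Var}Q\ge x^2/2$ for large $N$. The standardized cumulants of $Q$ of order $f\ge3$ are then at most $x^{f-2-o(1)}$. Together with (16), this proves the Gaussian limit.

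A Sturmian word has at most $\ell+1$ distinct factors of length $\ell$ [12]. The Cauchy–Schwarz inequality gives $\sum_{|v|=\ell}\nu(v)^2\ge(t-\ell+1)^2/(\ell+1)$. Combining the two lower bounds,

$$V\ge8\int_0^1\max\{y^2(1-y),\,y(1-y)^2\}\,dy-o(1)=\tfrac{11}{12}-o(1).$$

This completes the proof of Theorem 2. ∎

## V. Discussion

Two different properties of the drive have appeared. Consecutive repetitions set the range in which we obtain the purification law. Long repeated factors, whether adjacent or not, set the fluctuations. The Fibonacci word has few of the former and many of the latter. In the window of Theorem 2, no rescaling of time can match both its mean entropy and its variance to those of independent steps.

We have not proved a converse to Theorem 1, but the following heuristic suggests that the scale $Kt\sim t_*^2$ cannot be improved in general. Let $w=u^K$, where $u$ has bounded index and its first letter occurs in it only once. This is the periodic model of Ref. [1] with a new field. By Theorem 1, the time scale of that field is about $t_*/\sqrt{|u|}$. The breakdown reported in Ref. [1] then occurs at $K\sim t_*/\sqrt{|u|}$, which is $Kt\sim t_*^2$. We likewise conjecture that the exponent $(2\mu-2)/(2\mu-3)$ is sharp along a subsequence of system sizes.

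Our results concern the second Rényi entropy, and they stop a subexponential factor short of $t_*^2$. Theorem 2 suggests that the last stage of purification, at $t\sim t_*^2$, has scaling functions for quasiperiodic drives that differ from those of Ref. [6]. Finding them is an open problem.

## Appendix A: Weights of pairings

### 1. Weingarten functions at high degree

For $\pi\in\mathcal S_m$ with $m\le D$, let $|\pi|$ be $m$ minus the number of cycles, and put

$$F_m(\pi)=(-1)^{|\pi|}D^{m+|\pi|}\,\mathrm{Wg}(\pi).$$

Fix a point $j$. The orthogonality relation for Weingarten functions [14] reads

$$F_m(\pi)=\mathbf 1_{\pi(j)=j}\,F_{m-1}(\pi\setminus j)+\sum_{\text{split}}F_m\big((ij)\pi\big)+D^{-2}\sum_{\text{merge}}F_m\big((ij)\pi\big).\tag{A1}$$

The two sums run over $i\ne j$ inside and outside the cycle of $j$, respectively, and $F_0=1$. We bound $F_m$ in a weighted maximum norm, as Chatterjee did for loop equations [15].

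Let $\beta=4(1+\ln D)$, and assume $\beta m^2\le D^2/4$. Give $\pi$ the weight $G(\pi)=\prod\beta^{k-1}/k$, with one factor for each cycle of length $k$. The splits of a $k$-cycle have total relative weight

$$\sum_{i=1}^{k-1}\frac k{\beta\, i(k-i)}\le\frac12 .$$

A merge multiplies the weight by at most $\beta m$, and there are at most $m$ merges.

For $\pi\ne\mathrm{id}$, choose $j$ with $\pi(j)\neq j$. Then (A1) bounds $|F_m(\pi)|/G(\pi)$ by $3/4$ of the maximum of this ratio over $\mathcal S_m$. The maximum is therefore attained at the identity. Applying (A1) there gives $|F_m(\mathrm{id})-F_{m-1}(\mathrm{id})|\le\beta mD^{-2}|F_m(\mathrm{id})|$. Consequently

$$F_m(\mathrm{id})=1+O(\beta m^2/D^2),\qquad|F_m(\pi)|\le\beta^{|\pi|}F_m(\mathrm{id}).\tag{A2}$$

If $\pi$ consists of a bounded number of disjoint transpositions, we use (A1) to remove them one at a time. This gives

$$F_m(\pi)=1+O(\beta^{O(1)}m^2/D^2).\tag{A3}$$

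### 2. Proof of Lemma 1

We have $\sum_lm_l\le rt\le r\eta D$, so (A2) applies to every letter. The first product in (7) is then at most $2\prod(\beta/D)^{k-1}$ in absolute value, with one factor for each even cycle of size $k$.

(a) Since $n\le2rt$ and $tp\le\delta$, we have $1/D\le p\le\min(\sqrt p,\,2r\delta/n)$. A nontrivial even cycle therefore contributes at most $\beta^kp\min(\sqrt p,\,2r\delta/n)^{k-2}$.

For the odd cycles, the load constraint implies $\sum_vk_vq_{i_v}\le r\delta$. Let $m=\sum(k_v-2)$, summed over the nontrivial odd cycles. If $m>0$, the inequality of arithmetic and geometric means gives

$$\prod_{k_v\ge2}q_{i_v}^{k_v-2}\le(r\delta/m)^m\le e^n(r\delta/n)^m .$$

The same product is also at most $p^{m/2}$. After extracting it, we drop the constraint. Each nontrivial odd cycle then sums to $p$, and each trivial one sums to $1$.

(b) Fix the indices on the nontrivial odd cycles. They contribute at most $2n\sqrt p\le\delta/2$ to any load. The other indices on a given path are independent with distribution $q$. By (6), their load exceeds $\delta/2$ with probability at most $e^{-\Lambda}Z^t\le e^{-\Lambda/2}$. We may thus drop the constraint with the stated error, and (A3) gives the claim.

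(c) An odd cycle of size $k\ge2$ contributes at most $p\,q_{\max}^{k-2}=p^{k/2}(q_{\max}/\sqrt p)^{k-2}$. An even cycle of size $k\ge2$ contributes at most $\beta^kp^{k/2}/(Dp)$. Multiplying these bounds gives the claim. ∎

## Appendix B: Number of pairings

Here we prove Lemma 2. Put $R=\lceil e^{\sqrt{\ln D}}\rceil$, and write $\lesssim$ for an inequality up to a factor $R^{O(n)}$. Constants may depend on $r$. Note that $K\le t\le D$.

### 1. Blocks and shapes

Each strand has index at most $K$. Indeed, a factor that is longer than its period $d$ contains no bracket, $d$ is even, and the letters that the factor meets have period $d/2$.

An uncut forward strand is mapped onto an uncut backward strand, and it corresponds to a fixed point of $\rho$. We delete such strands. This costs a factor $2^r$ and leaves $b$ unchanged, so we may assume that every strand is cut.

The cuts divide the forward strands into $n+r$ *blocks*. The pairing translates each of them onto a block of a backward strand, and we identify the two. The *displacement* of a block is its backward position minus its forward position, each measured from the start of its strand. The $2r$ *outer* blocks, which contain a bracket, have displacement zero. The other $n-r$ blocks are *inner*. The *shape* of a pairing consists of the number of blocks in each strand, together with the bijection between forward and backward blocks.

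For a set $L$ of blocks containing all outer blocks, define a graph $\Gamma(L)$ on the $2n$ forward and backward cuts:

- For a block in $L$, link its two left ends and link its two right ends, ignoring ends of strands.
- For a block outside $L$, link its two forward ends and link its two backward ends.

This graph depends only on the shape and on $L$, and it is a union of cycles. Let $c(L)$ be their number. We use three facts.

(i) If $L$ contains all blocks, then $c(L)=c$. If it contains only the outer blocks, then $c(L)=r-b$, the number of cycles of $\rho$. Adding a block to $L$ reconnects two links, and so changes $c(L)$ by at most one.

(ii) Every cycle crosses between the forward and backward sides a positive even number of times. No cycle has only two cuts, since $\phi$ would then be a translation across them. A cycle with three cuts, which we call a *triangle*, comes from blocks $A,A'\in L$ that are adjacent on one side and are separated on the other by a single block $B\notin L$. We call $B$ its *middle*. A block is the middle of at most two triangles.

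(iii) Let $c^*=\max_Lc(L)$. The number of shapes with a given $c^*$ is $\lesssim n^{n-c^*}$.

To prove (iii), choose the numbers of blocks in the strands, and choose which blocks on each side belong to a maximizing $L$. There are $e^{O(n)}$ choices. The forward strands contain $m=|L|-r$ junctions between successive blocks of $L$. The cycles of $\Gamma(L)$ define a permutation of these junctions with $c^*$ cycles. This permutation specifies which block of $L$ follows which on the backward side, so it determines the bijection on $L$. The number of such permutations is the coefficient of $z^{c^*}$ in $z(z+1)\cdots(z+m-1)$, which is at most $2^mn^{m-c^*}$. The remaining $n-m$ blocks can be matched in at most $n^{n-m}$ ways.

Put $\bar c=\min(c^*,n/2)$. We will show that, for each shape,

$$\#\{\text{pairings with this shape}\}\lesssim K^{n-b}\Big(\frac t{Kn}\Big)^{\bar c}.\tag{B1}$$

Multiplying by (iii) gives at most $K^{-b}(Kt)^{\bar c}(Kn)^{n-2\bar c}$, up to a factor $R^{O(n)}$. Since $c\le\bar c\le n/2$, summing over $c^*$ then proves (8).

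First suppose that $n>Rt/K$. Then $n>R$, so $K^b\lesssim1$. The forward cuts can be placed in at most $\binom{2rt}n\lesssim K^n(t/Kn)^n$ ways. This implies (B1), because $t<Kn$. From now on we assume $n\le Rt/K$.

### 2. Locating the cuts at one scale

Let $J$ be the least integer with $R^J>2t$. Then $J=O(\ln R)$, so $e^{O(nJ)}\lesssim1$. Let $\kappa=\lceil\log_RK\rceil$. For each block $B$, fix $\sigma(B)=\lfloor\log_R|B|\rfloor$, where $|B|$ is its length. There are $\lesssim1$ choices.

The *level-$j$ data* are the numbers $\lfloor y/R^j\rfloor$, for the positions $y$ of all $2n$ cuts. At level $J$ they are trivial, and at level $0$ they determine the pairing. At level $j$, call a block

- *long* if it is outer or if $\sigma\ge j+\kappa+2$;
- *medium* if it is inner and $j\le\sigma\le j+\kappa+1$;
- *short* if it is inner and $\sigma<j$.

Let $L_j$ be the set of long blocks. Compare two pairings with the same shape, the same values of $\sigma$, and the same level-$(j+1)$ data. Their corresponding cuts differ by less than $u=R^{j+1}$.

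*Long blocks have the same displacement in both pairings.* This is clear for outer blocks. An inner long block has length at least $KRu$, so its two forward versions overlap in at least $KRu-2u$ symbols. Its two displacements differ by some $d<2u$. If $d\ne0$, the overlap occurs twice in one backward strand, at distance $d$, and so has period $d$. Then $KRu-2u\le2Ku$, which is false for $R>4$.

*A triangle can move only a short distance.* Take a triangle $ABA'$ of $\Gamma(L_j)$. The length $|B|$ is, up to sign, the difference between the displacements of $A$ and $A'$. It is therefore the same in both pairings. Suppose that the cut between $A$ and $B$ is at $y$ in the first pairing and at $y'>y$ in the second. A symbol at a position $z$ between these cuts lies in $A$ in the second pairing. The symbol at $z+|B|$ lies in $A'$ in the first. Here we use that a long block either is longer than $u$ or reaches the end of its strand. Both symbols are matched to the same position on the opposite side, so they are equal. The strand thus has a factor of length $y'-y+|B|$ and period $|B|$, and hence

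$$y'-y\le K|B|.$$

Call the triangle *pinned* if $\sigma(B)<j-\kappa$. In that case $y'-y<R^j$.

We now count the level-$j$ data that are compatible with given level-$(j+1)$ data. Let $m_j$ be the number of medium blocks that are not middles of triangles. For each of them, choose $\lfloor|B|/R^j\rfloor$, in $O(R)$ ways. The difference of positions along every link of $\Gamma(L_j)$ is then known to within $R^j$.

Next choose the level-$j$ datum of one cut in each cycle. There are at most $R$ choices, and $O(1)$ choices for a pinned triangle. Going around the cycle leaves $O(1)$ choices for each further cut. Let $c_j$ be the number of cycles other than pinned triangles. Multiplying over levels gives

$$\#\{\text{pairings}\}\lesssim R^{\,\sum_{j=0}^{J-1}(m_j+c_j)}.\tag{B2}$$

### 3. Summing over scales

Let $f_j$ be the number of unpinned triangles. The other cycles counted by $c_j$ have at least four cuts, so $c_j\le f_j+(2n-3f_j)/4$. Also $c_j\le c^*$. This gives the first bound below. The second follows from (i), because there are at most $2rt/(KR^j)$ inner long blocks:

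$$c_j\le\bar c+\frac{f_j}4,\qquad c_j\le r-b+\frac{2rt}{KR^j}.$$

Let $j_0\ge0$ be the least integer with $R^{j_0}\ge t/(Kn)$. Then $R^{j_0}\le Rt/(Kn)$ and $R^{J-j_0}\le2RKn$. Using the first bound for $j<j_0$ and the second for $j\ge j_0$, we find

$$R^{\sum_jc_j}\lesssim\Big(\frac t{Kn}\Big)^{\bar c}K^{r-b}\,R^{\sum_jf_j/4}.\tag{B3}$$

Finally, consider the contribution of one inner block $B$ to $\sum_j(m_j+f_j/4)$, charging each triangle to its middle. Write $\sigma=\sigma(B)$. If $B$ is a middle at some level, it remains one at lower levels until it becomes long. There are two cases.

- If $B$ is a middle at level $\sigma$, it never contributes to $m_j$. It contributes at most $1/2$ to $f_j/4$, and only for $\sigma-\kappa-1\le j\le\sigma+\kappa$.
- Otherwise it is not a middle at any level $j\ge\sigma$. It contributes at most $1$ per level, and only for $\sigma-\kappa-1\le j\le\sigma$.

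In both cases its total is at most $\kappa+2$. There are $n-r$ inner blocks, so

$$R^{\sum_j(m_j+f_j/4)}\lesssim K^{n-r}.$$

Together with (B2) and (B3), this proves (B1). ∎

## Appendix C: Discarded paths

Here we prove Lemma 3. Let $\eta_0=e^{-C\sqrt{\ln D}}$. By (10), whose proof did not use Lemma 3, we have $\langle\|W_\delta\|^2\rangle\le2D$ for every field and word with $\eta\le\eta_0$.

Replace $\zeta_i$ by $\zeta_iz^{D\hat q_i}$ in $W$. The result $W(z)$ is a polynomial of degree less than $M=D^2+1$, and $W-W_\delta$ is the sum of its coefficients of degree greater than $D\delta$. Take $M$ equally spaced points on the circle $|z|=e^{1/(D\sqrt p)}$. Discrete Fourier inversion gives

$$\|W-W_\delta\|\le Me^{-\Lambda}\max_z\|W(z)\|.$$

At each of these points, the diagonal phases can be absorbed into the Haar unitaries. Thus $\|W(z)\|=Z^{t/2}\|W'_z\|$, where $W_z'$ is an instance of our model with the same word and with

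$$q_i'=q_ie^{2\hat q_i/\sqrt p}/Z\le e^4q_i,\qquad p'\le e^8p .$$

By (5) and (6),

$$\|W-W_\delta\|\le M\exp\big(-\tfrac12\eta_0^{-1/4}\big)\max_z\|W_z'\|.\tag{C1}$$

A very crude bound on $\|W'_z\|$ now suffices, and we obtain it by induction on the length. Put $L=6000$ and $\lambda=\exp\big(\eta_0^{-1/4}/(4L)\big)$. Let $B(s)$ be the supremum of $\Pr(\|W\|>\lambda)$ over all fields and words with length at most $s$ and $\eta\le\eta_0$. A single step has norm at most $\sqrt D\le\lambda$, so $B(s)=0$ for $s<2$.

If $t\ge e^8$, split $w$ into at most $L$ factors of length at most $t/e^8$. Each has index at most $K$, so each satisfies $\eta\le\eta_0$ for the new field. If $t<e^8$, split $w$ into single letters. In either case, submultiplicativity of $\|T_w\|=\|W\|$ and a union bound give $\max_z\|W'_z\|\le\lambda^L$, outside an event of probability $ML\,B(t/e^8)$. By (C1),

$$\Pr\Big(\|W-W_\delta\|>M\exp\big(-\tfrac14\eta_0^{-1/4}\big)\Big)\le ML\,B(t/e^8).\tag{C2}$$

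For large $D$, the threshold in (C2) is below $D^{-10}$. Markov's inequality for $\|W_\delta\|^2$ then gives

$$B(s)\le\frac{8D}{\lambda^2}+ML\,B(s/e^8).$$

Iterating at most $\ln D$ times yields $B(D)\le e^{O(\ln^2D)}/\lambda^2$. Since $\ln\lambda$ grows faster than every power of $\ln D$, the right side of (C2) is also below $D^{-10}$. ∎
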